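# Ordinal multivariate quantile regions and a cost-free transportation theorem in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [Faugeras and Rüschendorf, 2019], multivariate quantile regions are made equivariant under monotone changes of the marginal scales by passing to the copula and then applying Euclidean optimal transportation. We construct equivariant quantile regions from the componentwise order alone, with no scale, cost or bandwidth. Every absolutely continuous law on $\mathbb R^d$ has an almost everywhere unique *ordinal distribution function*, defined by a logarithmic variational inequality. Its sublevel sets have exact level, and its quantile Markov morphism is stochastically increasing. For i.i.d. samples, it is the almost sure limit of the intervals attaining the graph entropy of the sample order. In the plane, the ordinal distribution functions of the two product orders are independent. This gives an ordinal counterpart of the Brenier–McCann theorem: each absolutely continuous planar law is sent to the uniform law by a unique, almost everywhere invertible map whose components are monotone for these two orders and whose Jacobian matrix has permanent zero. No condition on moments, support or smoothness is required. Discrete laws are covered through the distributional transform. The corresponding transportation statement fails in $\mathbb R^3$.

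## 1 Introduction

### 1.1 The mass transportation approach and changes of scale

By [Brenier, 1991] and [McCann, 1995], an absolutely continuous law is pushed to a given reference law by a unique gradient of a convex function. The ranks and quantile regions of [Chernozhukov et al., 2017] and [Hallin et al., 2021] rest on this theorem. They depend on the Euclidean structure, and so on the units of the coordinates.

[Faugeras and Rüschendorf, 2017, 2019] argue that a multivariate quantile should, like a univariate one, commute with increasing changes of each scale. They treat ranks and quantiles as Markov morphisms compatible with an ordering, and they obtain empirical regions of exact level by randomization. Their equivariance comes from a normalization: the marginals are made uniform, and the quadratic cost is applied on the copula scale. Neither this scale nor this cost is singled out by the order. The transform of [Rosenblatt, 1952] needs no normalization, but it treats the coordinates asymmetrically and requires conditional distributions.

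We ask whether the order by itself determines a multivariate rank and quantile theory, with its own existence, uniqueness and consistency theorems.

### 1.2 Inspection of the univariate case

An absolutely continuous distribution function $F$ maximizes $\int\log w'\,dF$ over nondecreasing $w:\mathbb R\to[0,1]$, whenever its own value is finite. Its empirical version has a similar description. Give the observations non-overlapping subintervals of $[0,1]$, in their order, and maximize the product of the lengths. The $r$-th smallest observation then receives $[(r-1)/n,r/n]$, which is the empirical distributional transform.

Both problems make sense for the product order of $\mathbb R^d$:
$$\max_w\int\sum_{k=1}^d\log\partial_kw\,dP,\qquad\qquad\max_{(I_i)}\sum_{i=1}^n\log|I_i|. \tag{1}$$

The second problem is known in combinatorics. It computes the graph entropy of a partial order, used for sorting by [Kahn and Kim, 1995]. Its interval form is due to Cardinal, Fiorini, Joret, Jungers and Munro, see [Cardinal et al., 2013]. Its planar duality is a case of the entropy splitting theorem of [Csiszár et al., 1990], and is related to the floorplans with prescribed areas of [Wimer et al., 1988].

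The closest work on the first problem is [Abrams and Kenyon, 2017]. They obtain the constant density case of system (6) below as a scaling limit on $\mathbb Z^2$, treat it variationally, and prove a mapping theorem onto a rectangle for a class of planar domains. We treat arbitrary densities and supports, without boundary conditions. We also pass from the second problem in (1) to the first for the *random* order of a sample, in every dimension.

Exact level and equivariance alone can be obtained more simply. One can recalibrate the joint distribution function [Genest and Rivest, 2001], or the limit of non-dominated sorting [Calder et al., 2014]. The interest of (1) is that it also gives a monotone quantile morphism and, in the plane, an invertible rank map.

### 1.3 Outline

Section 2 defines the ordinal distribution function of an absolutely continuous law and states its existence, uniqueness and properties (Theorem 2.2). Section 3 gives its empirical version, strong consistency for i.i.d. samples (Theorem 3.2), and a finite sample bound on the level. Section 4 contains the planar transportation theorem (Theorem 4.1) and the resulting central regions. Section 5 gives explicit examples. The main proofs are in the Appendix.

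### 1.4 Setting and notation

The relations $x\le y$ and $x<y$ are understood in every coordinate. Finite point sets have no ties in any coordinate. We write $\lambda^d$ for Lebesgue measure, $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$, and $\mathcal M$ for the set of nondecreasing functions $\mathbb R^d\to[0,1]$.

- **Regularity assumption.** Unless stated otherwise, the law $P$ of $X$ has a Lebesgue density $f$.
- **Sampling assumption.** $X_1,X_2,\dots$ are i.i.d. with law $P$.

We use three classical facts.

- A nondecreasing function on $\mathbb R^d$ is Lebesgue measurable and Fréchet differentiable almost everywhere [Chabrillac and Crouzeix, 1987]. All derivatives below are these pointwise derivatives.
- Every sequence in $\mathcal M$ has a subsequence converging to some $w\in\mathcal M$ at all continuity points of $w$ (Helly).
- If $R:\mathbb R^2\to\mathbb R^2$ is differentiable at each point of a measurable set $A$, then $R(A)$ is measurable and $\lambda^2(R(A))\le\int_A|\det DR|$, with equality if $R$ is injective on $A$. This is the area formula [Federer, 1969, 3.1.8 and 3.2.3].

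## 2 Quantile regions defined by ordinal distribution functions

### 2.1 Definition

The integral in (1) may diverge. We therefore use its first order condition, as is done for log-optimal portfolios [Bell and Cover, 1988].

**Definition 2.1.** A function $u\in\mathcal M$ is an *ordinal distribution function* of $P$ if $\partial_1u,\dots,\partial_du>0$ $P$-a.e. and
$$\int\frac1d\sum_{k=1}^d\frac{\partial_kw}{\partial_ku}\,dP\le1\qquad\text{for all }w\in\mathcal M. \tag{2}$$

Since $\log r\le r-1$, condition (2) implies $\int\sum_k\log(\partial_kw/\partial_ku)\,dP\le0$. For $d=1$, the usual distribution function satisfies (2).

### 2.2 Properties

**Theorem 2.2.** *Let $P$ be an absolutely continuous law on $\mathbb R^d$.*

1. *$P$ has an ordinal distribution function $u_P$, which is unique $P$-a.e.*
2. *$u_P(X)$ is uniform on $[0,1]$. Thus the nested lower sets $\{u_P\le\tau\}$ have $P$-mass exactly $\tau$.*
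3. *Let $T(x)=(T_1(x_1),\dots,T_d(x_d))$, with each $T_k$ nondecreasing and $T\#P$ absolutely continuous. Then $u_{T\#P}\circ T=u_P$ $P$-a.e. The same holds when $T$ permutes the coordinates.*
4. *The quantile morphism $\mathcal Q(\tau,\cdot)=\mathrm{Law}(X\mid u_P(X)=\tau)$ is nondecreasing in the usual stochastic order, for $\tau$ outside a Lebesgue null set.*
5. *If $P'$ has density $f'$, then*
$$\int(u_P-u_{P'})^2\min(f,f')\,d\lambda^d\le d_{TV}(P,P').$$

By part 4, both the rank and the quantile morphism preserve order. [Efron, 1965] proved this kind of monotonicity for the sum of independent log-concave variables. With $u_P(X)$ in place of the sum, it holds for every absolutely continuous law.

## 3 Empirical quantile regions

### 3.1 Definitions

A family of closed, possibly degenerate intervals $I_i$, attached to points $x_i$, is *ordered* if
$$x_i<x_j\quad\Longrightarrow\quad\max I_i\le\min I_j .$$
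Termwise sums of ordered families are ordered.

**Proposition 3.1.** *Let $x_1,\dots,x_n\in\mathbb R^d$ have no ties.*

1. *Exactly one ordered family $(I_i)$ in $[0,1]$ maximizes $\sum_i\log|I_i|$. For every ordered family $(I'_i)_{i\in A}$ in $[0,1]$ on a subset of the points,*
$$\frac1n\sum_{i\in A}\frac{|I'_i|}{|I_i|}\le1. \tag{3}$$
2. *The average of the uniform laws on $I_1,\dots,I_n$ is uniform on $[0,1]$.*
3. *Let $d=2$, and let $(J_i)$ be the maximizer for the reflected points $(-x_{i1},x_{i2})$. The rectangles $I_i\times J_i$ have area $1/n$ and tile $[0,1]^2$.*

Write $I_{n,i}$ for the optimal intervals of $X_1,\dots,X_n$. They solve a convex program in $2n$ variables which involves only the marginal ranks. The empirical rank morphism sends $X_i$ to the uniform law on $I_{n,i}$. By part 2, the membership function $|I_{n,i}\cap[0,\tau]|/|I_{n,i}|$ has empirical mean exactly $\tau$. The *empirical ordinal distribution function* is
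$$u_n(x)=\max\{\max I_{n,i}:X_i<x\},\qquad\max\emptyset=0.$$

### 3.2 Convergence of the empirical regions

**Theorem 3.2.** *For an i.i.d. sample from an absolutely continuous law $P$ on $\mathbb R^d$, with probability one:*

1. *$u_n(x)\to u_P(x)$ for $P$-almost every $x$;*
2. *$\dfrac1n\displaystyle\sum_{i=1}^n\max_{s\in I_{n,i}}|s-u_P(X_i)|\to0$;*
3. *$\displaystyle\sup_\tau P\big(\{u_n\le\tau\}\,\Delta\,\{u_P\le\tau\}\big)\to0$.*

**Remark 1** (Discrete laws). Let $U=G(X,V)$ be the marginal distributional transform used in [Faugeras and Rüschendorf, 2019], where $V$ is uniform on $[0,1]^d$ and independent of $X$. If $P$ is discrete, the law of $U$ is a mixture of uniform laws on boxes, so all our results apply to $U$. The order of the points $G(X_i,V_i)$ is that of the $X_i$, with ties broken by the $V_i$. It is therefore observed without knowing $G$. The population regions become the randomized sets $\{x:u_{P^U}(G(x,V))\le\tau\}$.

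### 3.3 The level under the sampling law

Following the augmentation principle of conformal prediction, applied to transportation ranks in [Ndiaye, 2025], let $I_n(x)$ be the optimal interval of $x$ in the sample $X_1,\dots,X_n,x$. The corresponding membership function has true level
$$H_n(\tau)=\int\frac{|I_n(x)\cap[0,\tau]|}{|I_n(x)|}\,P(dx).$$

**Proposition 3.3.** *For an i.i.d. sample from any law on $\mathbb R^d$ with continuous marginals, and all $\tau\in[0,1]$,*
$$\mathbb EH_n(\tau)=\tau,\qquad\mathbb E|H_n(\tau)-\tau|\le2(n+1)^{-1/4}.$$

This bound needs no density and does not depend on $d$. We do not claim that its exponent is optimal.

## 4 Ordinal transportation in the plane

### 4.1 The rank map

The plane has two product orders, up to reversal. Call $R=(u,v):\mathbb R^2\to[0,1]^2$ *bimonotone* if
$$u(x_1,x_2)\ \text{ and }\ v(-x_1,x_2)\ \text{ are nondecreasing}. \tag{4}$$
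Let $\check P$ be the image of $P$ under $(x_1,x_2)\mapsto(-x_1,x_2)$, and put $v_P(x_1,x_2)=u_{\check P}(-x_1,x_2)$. Thus $u_P$ and $v_P$ solve two separate problems, neither of which has a measure preservation constraint.

**Theorem 4.1.** *Let $P$ be an absolutely continuous law on $\mathbb R^2$. There is a bimonotone map $R=(u,v)$, unique $P$-a.e., such that $R\#P$ is uniform on $[0,1]^2$ and*
$$\partial_1u\,\partial_2v+\partial_2u\,\partial_1v=0\qquad P\text{-a.e.} \tag{5}$$
*It is given by $R=(u_P,v_P)$. It is injective on a set of $P$-mass one, and*
$$\partial_1u\,\partial_2v=-\partial_2u\,\partial_1v=f/2\qquad P\text{-a.e.} \tag{6}$$

In particular, $u_P(X)$ and $v_P(X)$ are independent and determine $X$ almost surely. The inverse of $R$ is a quantile map pushing the uniform law to $P$. Conditions (4) and (5) take the place of the monotonicity and the vanishing curl of the Brenier map.

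### 4.2 Central regions

Let $S_\tau\subset[0,1]^2$ be nested Borel sets of area $\tau$ with null boundaries, for instance concentric squares. Let $J_{n,i}$ and $v_n$ be the counterparts of $I_{n,i}$ and $u_n$ for the reflected order. Define
$$Z_\tau=R^{-1}(S_\tau),\qquad Z_{n,\tau}=(u_n,v_n)^{-1}(S_\tau),\qquad z_{n,\tau}(X_i)=n\,\lambda^2\big(S_\tau\cap(I_{n,i}\times J_{n,i})\big).$$

**Corollary 4.2.** *For an i.i.d. sample from an absolutely continuous law on $\mathbb R^2$, one has $P(Z_\tau)=\frac1n\sum_iz_{n,\tau}(X_i)=\tau$. Almost surely,*
$$P(Z_{n,\tau}\,\Delta\,Z_\tau)\to0,\qquad\frac1n\sum_{i=1}^n|z_{n,\tau}(X_i)-\mathbb 1_{Z_\tau}(X_i)|\to0.$$

*Proof.* The levels follow from Theorem 4.1 and Proposition 3.1. The limits follow from Theorem 3.2, applied to both orders, because the probability that $R(X)$ lies within $\varepsilon$ of $\partial S_\tau$ tends to $0$ with $\varepsilon$. □

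**Remark 2** (Higher dimensions). In any dimension, the minimum of the ordinal distribution functions of the $2^d$ reflected orders is an equivariant depth. It has no atoms under $P$, so its upper level sets attain every mass in $(0,1)$. Theorem 3.2 gives a consistent estimator of this depth.

The transportation theorem, however, fails in $\mathbb R^3$. For any sign vectors $\epsilon^1,\epsilon^2,\epsilon^3\in\{\pm1\}^3$, some absolutely continuous law cannot be sent to the uniform law on the cube by a map with $R_k$ nondecreasing for the order with signs $\epsilon^k$.

To see this, note that replacing $R_k$ by $1-R_k$ reverses $\epsilon^k$. In a given coordinate, the three vectors agree for just one of the four orientations of $\epsilon^2,\epsilon^3$. We may therefore assume that they agree in no coordinate. There are then vectors with $e^1+e^2+e^3=0$ and $\operatorname{sign}e^k=\epsilon^k$. Let $P$ be uniform on three small balls with $A_{k+1}=A_k+e^k$, indices modulo $3$. Monotonicity gives numbers $c_k$ with $R_k\le c_k$ on $A_k$ and $R_k\ge c_k$ on $A_{k+1}$. Uniformity forces $c_k\le2/3$. But $R(X)$ never lies in $\prod_k(c_k,1]$, a contradiction.

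## 5 Examples

### 5.1 Gaussian copulas

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ nonsingular. Let $a\in(0,\infty)^d$ minimize $\frac12a^\top\Sigma a-\frac1d\sum_k\log a_k$. Then $a_k(\Sigma a)_k=1/d$ and $a^\top\Sigma a=1$. We claim that
$$u_P(x)=\Phi(a^\top x),$$
where $\Phi$ is the standard normal distribution function.

With this choice, the integrand in (2) is $(\Sigma a)^\top\nabla w(x)/\Phi'(a^\top x)$. Moreover $X=(a^\top X)\Sigma a+Y$, with $Y$ independent of $a^\top X$. Given $Y$, the integral is that of the derivative of $w$ along an increasing line, so it is at most $1$. Equivariance then gives $u_P$ for all absolutely continuous laws with a Gaussian copula.

### 5.2 Two independent factors on unknown scales

Let $A,B$ be independent and absolutely continuous. Suppose that
$$X=\big(T_1(A-B),\,T_2(A+B)\big)$$
is absolutely continuous, where $T_1,T_2$ are unknown increasing functions. Then $R(X)=(F_A(A),F_B(B))$ almost surely. Indeed, (4) and (5) are immediate when $T_1=T_2=\mathrm{id}$, and equivariance gives the general case. The empirical rectangles thus recover the ranks of both latent factors.

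Every nonsingular bivariate normal law is of this form, with $A,B$ normal. For
$$S_\tau=\{s:\Phi^{-1}(s_1)^2+\Phi^{-1}(s_2)^2\le-2\log(1-\tau)\},$$
its regions $Z_\tau$ are the Mahalanobis ellipses.

## Conclusion

For absolutely continuous laws, the product order determines a distribution function in every dimension, and an invertible rank map in the plane.

- The regions have exact level and are equivariant under marginal monotone transformations, with no preliminary normalization.
- Their empirical versions come from convex programs on the marginal ranks. They need no grid or bandwidth, and are strongly consistent for i.i.d. samples.
- In the plane, the $n$ intervals of the univariate distributional transform become $n$ rectangles of equal area tiling the square.

We have not proved consistency for singular copulas or for ergodic samples, a rate of convergence for $u_n$, or continuity of $R$.

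## 6 Appendix: Proofs

### 6.1 Consequences of the variational inequalities

#### 6.1.1 Proof of Proposition 3.1

The ordered families in $[0,1]$ form a compact convex polytope. Sorting by the first coordinate gives a member with positive lengths. Hence maximizers exist, and they all have the same lengths by strict concavity. Differentiating along a segment gives (3) for families on all the points. A family on a subset $A$ extends to all the points: give $j\notin A$ the single value $\max\{\max I'_i:i\in A,\ x_i<x_j\}$. This proves (3).

Let $\phi:[0,1]\to[0,1]$ be $C^1$, nondecreasing and onto. Applying (3) to $(\phi(I_i))$ shows that the average $\pi$ of the uniform laws satisfies $\int\phi'\,d\pi\le1$. By scaling, $\int g\,d\pi\le\int_0^1g$ for all continuous $g\ge0$. Since $\pi$ is a probability measure, part 2 follows for every maximizer.

In particular, the midpoints $m_i$ satisfy $\frac1n\sum_i(m_i^2+|I_i|^2/12)=1/3$ throughout the convex set of maximizers. By strict convexity, the midpoints are unique too.

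Now let $d=2$ and $q_i=1/(n|I_i|)$. A chain $A$ of the reflected order is an antichain of the original order. Taking $I'_i=[0,1]$ on $A$ in (3) gives $\sum_Aq_i\le1$. Let $b_i$ be the largest $q$-weight of a reflected chain ending at $i$. The intervals $[b_i-q_i,b_i]$ lie in $[0,1]$ and are ordered for the reflected order.

Any two points are comparable in one of the two orders. So for any reflected ordered family $(J'_i)$ in $[0,1]$, the rectangles $I_i\times J'_i$ have disjoint interiors, whence $\frac1n\sum_i|J'_i|/q_i\le1$. By Jensen's inequality, $J_i=[b_i-q_i,b_i]$ is the maximizer. This proves part 3. □

#### 6.1.2 Proof of Theorem 2.2: parts 2, 4, 5 and uniqueness

Let $u$ be any ordinal distribution function of $P$.

*Part 2.* Apply (2) to $w=\phi\circ u$, and argue as above.

*Part 4.* Let $g\in\mathcal M$ be Borel. Let $\psi\ge0$ be $C^1$ with compact support in $(0,1)$ and $|\psi'|\le1$. Then $w=u+\psi(u)g$ belongs to $\mathcal M$, and $\partial_kw/\partial_ku\ge1+\psi'(u)g$. By (2) and part 2,
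$$\int_0^1\psi'(\tau)\Big(\int g\,d\mathcal Q(\tau,\cdot)\Big)d\tau\le0.$$
So the inner integral is nondecreasing outside a null set. Apply this to the countably many indicators of finite unions of open upper orthants with rational corners. Every open upper set is an increasing union of such sets, and open upper sets determine the stochastic order.

*Part 5.* Let $u'$ be an ordinal distribution function of $P'$. Put $\delta=d_{TV}(P,P')$, $\pi=\min(f,f')\lambda^d$, $m=(u+u')/2$ and $\phi(t)=3t^2-2t^3$. The ratios $r_k=\partial_ku'/\partial_ku$ are positive and finite $\pi$-a.e.

Apply (2) to $\phi\circ m$ for both laws, restrict both integrals to $\pi$, and average. This gives
$$\int\phi'(m)\,d\pi\le\int\phi'(m)\,\frac1d\sum_k\frac{2+r_k+r_k^{-1}}4\,d\pi\le1.$$
Next,
$$\phi'\Big(\frac{s+t}2\Big)=\frac{\phi'(s)+\phi'(t)}2+\frac32(s-t)^2. \tag{7}$$
By part 2 and $0\le\phi'\le3/2$, both $\int\phi'(u)\,d\pi$ and $\int\phi'(u')\,d\pi$ are at least $1-3\delta/2$. Hence $\int(u-u')^2d\pi\le\delta$. Taking $P'=P$ gives uniqueness. □

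### 6.2 Auxiliary results on random orders

For uniform samples, the chain and antichain estimates in the next proof are classical, see [Brightwell, 1992].

**Lemma 6.1.** *Let $E$ be a bounded Borel set on which $f$ is bounded. There is a constant $K$ such that, almost surely for all large $n$, the points $X_i\in E$, $i\le n$, have the following properties.*

(a) *They carry an ordered family in $[0,K]$ with all lengths equal to $n^{-1/d}$.*

(b) *Every ordered family on them within an interval of length $\ell$ satisfies $\frac1n\sum n^{1/d}|I_i|\le K\ell$.*

*Proof.* It suffices to show that chains have at most $Kn^{1/d}$ points and antichains at most $Kn^{1-1/d}$. For (a), use $n^{-1/d}[r_i-1,r_i]$, where $r_i$ is the size of a longest chain ending at $X_i$. For (b), cover the points by at most $Kn^{1-1/d}$ chains, using Dilworth's theorem.

The case $d=1$ is trivial. For $d\ge2$, divide a cube containing $E$ into $m^d$ equal cells, with $m=\lceil n^{1/d}\rceil$. The part of $E$ in each cell has probability $O(1/n)$.

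A chain lies in a monotone path of at most $dm$ cells, and there are at most $d^{dm}$ such paths.

The cells met by an antichain generate a lower set of cells. Each cell met is the last cell of this lower set on its line of direction $(1,\dots,1)$. There are at most $dm^{d-1}$ such lines. Counting by planar slices, there are at most $4^{m^{d-1}}$ lower sets.

In both cases we have $e^{O(q)}$ possible unions of $O(q)$ cells, with $q=m$ or $q=m^{d-1}$. The number $Z$ of our points in one union satisfies $\mathbb Ee^Z\le e^{O(q)}$. So for $K'$ large, some union contains more than $K'q$ points with probability at most $e^{-q}$. The Borel–Cantelli lemma concludes. □

From now on, $C$ denotes constants depending only on $d$. Let $Y_1,Y_2,\dots$ be i.i.d. uniform on $[0,1]^d$, let $K_d$ be their constant in Lemma 6.1, and put $L(y)=y_1+\dots+y_d$. An ordered family is *$\eta$-close* if $I_j\subset[L(Y_j)-\eta,L(Y_j)+\eta]$ for each $j$. For $0<\eta<1$, define
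$$\Lambda_\eta(N)=\max_{\eta\text{-close}}\ \frac1N\sum_{j=1}^N\log\big(\eta+N^{1/d}|I_j|\big),\qquad s_\eta(N)=\mathbb E\Lambda_\eta(N).$$
Both quantities are nondecreasing in $\eta$.

**Lemma 6.2.**

(a) *An $\eta$-close family on some of $Y_1,\dots,Y_N$ extends to an $\eta$-close family on all of them.*

(b) *$\Lambda_\eta(N)-s_\eta(N)\to0$ almost surely.*

(c) *Almost surely for large $N$, there is a $(K_d+1)\eta$-close family $(\tilde I_j)$ whose rescaled lengths $\ell_j=N^{1/d}|\tilde I_j|$ satisfy*
$$\frac1N\sum_j\log\ell_j=\Lambda_\eta(N),\qquad\frac1N\sum_j\ell_j\le C.$$

(d) *$-\log4\le\liminf_Ns_\eta(N)\le\limsup_Ns_\eta(N)\le C$.*

(e) *If $d=2$, then $\limsup_N2s_\eta(N)\le\log(2+C\eta)$.*

*Proof.* (a) Give a missing point $Y_j$ a single value, namely the maximum of $L(Y_j)-\eta$ and the right endpoints of the given intervals at points below $Y_j$.

(b) By (a), replacing one point changes $\Lambda_\eta(N)$ by at most $N^{-1}\log(1+2N^{1/d})$. McDiarmid's inequality bounds the probability of a deviation $\varepsilon$ by $2\exp\big(-2\varepsilon^2N/\log^2(1+2N^{1/d})\big)$, which is summable.

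(c) Add $\eta$ times the family of Lemma 6.1(a) to a maximizing family. The bound on the mean length follows from Lemma 6.1(b).

(d) The upper bound follows from (b), (c) and Jensen's inequality. For the lower bound, use the grid of mesh $1/m$, with $m=\lceil N^{1/d}\rceil$. For a cell with lower corner $y$, divide $[L(y),L(y)+1/m]$ equally among its points, in the order of their first coordinates. The resulting family is ordered and $d/m$-close. The cell of a given point contains at most $2$ points on average, and $N^{1/d}/m\ge1/2$. By Jensen's inequality, $\mathbb E\log(N^{1/d}|I_j|)\ge-\log4$.

(e) Take the families $(\tilde I_j)$ and $(\tilde J_j)$ given by (c) for the points $Y_j$ and for their reflections $(1-Y_{j1},Y_{j2})$. The rectangles $\tilde I_j\times\tilde J_j$ have disjoint interiors. They lie within distance $C\eta$ of the image of $[0,1]^2$ under $y\mapsto(y_1+y_2,\,1-y_1+y_2)$, which is a square of area $2$. By the arithmetic–geometric mean inequality and (b), almost surely
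$$2+C\eta\ge\sum_j|\tilde I_j||\tilde J_j|\ge\exp\big(2s_\eta(N)+o(1)\big).\qquad\square$$

### 6.3 Proofs of the main results

#### 6.3.1 Proof of Theorem 3.2 and of the rest of Theorem 2.2

We show that every subsequential limit of $u_n$ satisfies (2). The argument combines a local upper bound with a patching construction. This scheme comes from stochastic homogenization [Dal Maso and Modica, 1986]. A related localization for monotone subsequences appears in [Sjöstrand, 2023].

For a nondecreasing function $w$, put
$$\gamma_w=\Big(\frac{\partial_1w\cdots\partial_dw}{f}\Big)^{1/d}\qquad\text{on }\{f>0\}.$$
Let $t_i=n^{1/d}|I_{n,i}|$, and let $E=E_M=\{x:|x|_\infty\le M,\ 0<f(x)\le M\}$ for $M\in\mathbb N$. For $t>0$ and $0<\eta<1$, we have
$$\log t\le\log(1/\eta)+\eta t,\qquad|\log t|\le\log(1/\eta)+\eta(t+t^{-1}). \tag{8}$$
The definition of $u_n$ gives
$$I_{n,i}\subset[u_n(x'),u_n(x'')]\qquad\text{whenever }x'\le X_i<x''. \tag{9}$$

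**Step 1: an event of probability one.** Let $B$ be a closed box with rational vertices and $P(B)>0$. Let $\theta_B$ be the coordinatewise increasing affine map of $B$ onto $[0,1]^d$. Let $\delta_B$ be the total variation distance between $P(\cdot\mid B)$ and the uniform law on $B$, and let $i_1<i_2<\dots$ be the indices with $X_i\in B$.

On an enlarged probability space, maximal coupling gives uniform variables $Y_j^B$ such that the pairs $(X_{i_j},Y^B_j)$ are i.i.d. and $Y_j^B\ne\theta_B(X_{i_j})$ with probability $\delta_B$.

We fix a realization on which the following hold for all such $B$, all $M$ and all rational $\eta$:

- Lemma 6.1 for $E_M$, and Lemma 6.2(b),(c) for $(Y_j^B)$;
- weak convergence of the empirical measures $P_n\to P$ and $P_n|_E\to P|_E$;
- the law of large numbers for the visits to $B$ and for the events in (10) below.

These are countably many almost sure conditions.

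**Step 2: extraction of limits.** Define
$$\mu_n=\frac1n\sum_{i\le n,\,X_i\in E}(t_i+t_i^{-1})\delta_{X_i},\qquad\nu_n=\frac1n\sum_{i\le n,\,X_i\in E}(\log t_i)\delta_{X_i}.$$
The mass of $\mu_n$ is eventually at most $2K$. Indeed, Lemma 6.1(b) bounds the sum of the $t_i$. Inequality (3), applied to the family of Lemma 6.1(a) divided by $K$, bounds the sum of the $t_i^{-1}$. Also $|\nu_n|\le\mu_n$.

Hence every subsequence has a further subsequence along which:

- $u_n\to u^*\in\mathcal M$ at the continuity points of $u^*$;
- for every $M$, the measures $\mu_n$, $\nu_n^+$ and $\nu_n^-$ converge weakly, and we write $\mu,\nu$ for the limits of $\mu_n,\nu_n$;
- $s_\eta(\lfloor pn\rfloor)\to\sigma_\eta(p)$ for all rational $\eta,p\in(0,1)$.

Until Step 7, all limits in $n$ are along this subsequence. Put
$$c=\lim_{\eta\downarrow0}\ \liminf_{p\downarrow0}\ \sigma_\eta(p).$$
The outer limit is an infimum, and $|c|\le C$ by Lemma 6.2(d).

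Fix $M$. By (8), the limits of $\nu_n^\pm$ are at most $\log(1/\eta)P|_E+\eta\mu$ for every $\eta$. They are therefore absolutely continuous with respect to $P|_E$. Consequently $\nu=hP|_E$ for an integrable function $h$, and $\nu_n(B)\to\nu(B)$ for every box $B$.

**Step 3: adapted boxes.** By differentiation of measures [Rudin, 1987, Theorems 7.10 and 7.14], $P$-almost every $z\in E$ is *regular* in the following sense. As boxes $B\ni z$ of bounded eccentricity shrink to $z$,
$$\frac{P(B)}{\lambda^d(B)}\to f(z),\quad\delta_B+\frac{P(B\setminus E)}{P(B)}\to0,\quad\frac{\nu(B)}{P(B)}\to h(z),\quad\frac{\mu(B)}{P(B)}\to\kappa(z)<\infty.$$
Note that $|h|\le\kappa$.

Let $z$ be regular. Let $w$ be a nondecreasing real function, differentiable at $z$ with positive partial derivatives. Let $\eta$ be rational and sufficiently small, depending only on $d$. For rational $p$, put $\rho=\gamma_w(z)p^{1/d}$.

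For every sufficiently small $p$, there is a rational box $B\ni z$, called *adapted*, with the following properties.

(i) $(1-\eta)P(B)\le p<P(B)$.

(ii) For some $\alpha\in\mathbb R$, one has $|w-\alpha-\rho L\circ\theta_B|\le\eta\rho/2$ on a neighbourhood of $B$.

(iii) $\delta_B+P(B\setminus E)/P(B)\le\eta$, $\ |\nu(B)/P(B)-h(z)|\le\eta$, and $\mu(B)\le(\kappa(z)+1)P(B)$.

Indeed, take side lengths $(1+\eta/(4d)+o(1))\rho/\partial_kw(z)$ as $p\to0$. Then $P(B)/p\to(1+\eta/(4d))^d$, which gives (i). Differentiability at $z$ gives (ii), and regularity gives (iii).

Put $N=\lfloor pn\rfloor$ and $\beta=(K_d+2)\eta$. By (i), $i_N\le n$ for large $n$. Let $\Gamma_n$ be the set of *good* indices $j\le N$, those with
$$X_{i_j}\in E\qquad\text{and}\qquad\theta_B(X_{i_j})=Y_j^B\in[\beta,1-\beta]^d. \tag{10}$$
For large $n$, we have $|\Gamma_n|\ge(1-C\eta)nP(B)$, and at most $C\eta nP(B)$ sample points in $B$ are not good.

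We use (8) to remove the points that are not good from $\nu_n(B)$. Since $B$ is closed, $\limsup\mu_n(B)\le\mu(B)$. With $\omega(\eta)=\eta\log(1/\eta)$, property (iii) then gives
$$\limsup_n\Big|\frac1{|\Gamma_n|}\sum_{j\in\Gamma_n}\log t_{i_j}-h(z)\Big|\le C(1+\kappa(z))\,\omega(\eta). \tag{11}$$

**Step 4: the local bound.** We prove that
$$\gamma_{u^*}\ge e^{h-c}\qquad P\text{-a.e. on }E. \tag{12}$$
Let $z$ be a regular point at which $u^*$ is differentiable. Let $w=u^*+\xi L$ with $\xi>0$, and take an adapted box $B$.

There is a finite set of continuity points of $u^*$ such that every $x\in B$ satisfies $x'<x<x''$ for two of them, as close to $x$ as we wish. Hence, by (9) and (ii), the ordered family
$$\rho^{-1}\big(I_{n,i_j}+\xi L(X_{i_j})-\alpha\big),\qquad j\in\Gamma_n,$$
is $\eta$-close on the points $Y_j^B$ for large $n$. Its lengths, multiplied by $N^{1/d}$, equal $(N/pn)^{1/d}t_{i_j}/\gamma_w(z)$. Extending it by Lemma 6.2(a), we get
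$$\Lambda_\eta(N)\ge\frac1N\sum_{j\in\Gamma_n}\log\frac{t_{i_j}}{\gamma_w(z)}+\frac{N-|\Gamma_n|}N\log\eta-o(1).$$

By (11) and Lemma 6.2(b),
$$\sigma_\eta(p)\ge h(z)-\log\gamma_w(z)-C\big(1+\kappa(z)+|\log\gamma_w(z)|\big)\omega(\eta)$$
for all small rational $p$. Letting $p$, $\eta$ and $\xi$ tend to $0$, in this order, gives (12). In particular, all partial derivatives of $u^*$ are positive $P$-a.e. on $E$.

**Step 5: patching.** We prove that
$$\int_Ee^{c-h}\gamma_w\,dP\le1\qquad\text{for all }w\in\mathcal M. \tag{13}$$
Write $\Psi=e^{c-h}\gamma_w$. For $H\ge1$, let $A$ be the set of regular points where $w$ is differentiable, all $\partial_kw\in[1/H,H]$, and $\kappa,\Psi\le H$. By monotone convergence, it suffices to show that $\int_A\Psi\,dP\le1$.

Fix $\eta$. For almost every $z\in A$, all sufficiently small adapted boxes constructed in Step 3 also satisfy
$$\sigma_\eta(p)\ge c-\eta,\qquad\int_{A\cap B}\Psi\,dP\le(1+\eta)\Psi(z)P(B).$$
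Their eccentricities are uniformly bounded. By Vitali's covering theorem, finitely many disjoint such boxes cover $A$ up to $P$-mass $\eta$. Each comes with its own $z=z_B$, $p$, $\rho$, $\alpha$ and $\Gamma_n$.

In each of these boxes, take the family $(\tilde I_j)$ of Lemma 6.2(c), and give the good points the intervals
$$I'_{i_j}=\alpha+\rho\tilde I_j,\qquad j\in\Gamma_n.$$

*These intervals together form an ordered family in $[0,1]$.* Let $X_i\in B$ be good, and let $y\ge X_i$ lie outside $B$. The segment from $X_i$ to $y$ meets $\partial B$ at a point $q$. By (10), $L(\theta_Bq)\ge L(\theta_BX_i)+\beta$. Thus, by (ii),
$$w(y)\ge w(q)\ge\alpha+\rho\big(L(\theta_BX_i)+(K_d+1)\eta\big)\ge\max I'_i.$$
In the same way, $w(y)\le\min I'_i$ for $y\le X_i$ outside $B$. Hence $I'_i\subset[0,1]$. If $X_i<X_l$ are good points of different boxes, the segment joining them contains a point $y$ outside both boxes, and $\max I'_i\le w(y)\le\min I'_l$. Within a box, the family is ordered by construction.

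We now estimate the lengths. We have $n^{1/d}|I'_{i_j}|\ge\gamma_w(z_B)\ell_j$. By (8) and Lemma 6.2(c), $N^{-1}\sum_{j\notin\Gamma_n}\log\ell_j\le C\omega(\eta)$. Therefore
$$\liminf_n\frac1{|\Gamma_n|}\sum_{j\in\Gamma_n}\log\ell_j\ge c-C\omega(\eta).$$
Apply (3) to the patched family, use Jensen's inequality within each box, and insert (11). This gives
$$1\ge(1-C\eta)\,e^{-C(1+H)\omega(\eta)}\sum_BP(B)\Psi(z_B).$$
On the other hand, $\int_A\Psi\,dP\le H\eta+(1+\eta)\sum_BP(B)\Psi(z_B)$. Letting $\eta\to0$ proves (13).

**Step 6: existence.** Combine (12) and (13), and let $M\to\infty$. We obtain
$$\int\frac{\gamma_w}{\gamma_{u^*}}\,dP\le1\qquad\text{for all }w\in\mathcal M.$$
Apply this to $(1-t)u^*+tw$, and write $r_k=\partial_kw/\partial_ku^*$. The nonnegative functions
$$\frac1t\Big(\prod_k(1-t+tr_k)^{1/d}-(1-t)\Big)$$
have integral at most $1$, and they tend to $\frac1d\sum_kr_k$ as $t\downarrow0$. By Fatou's lemma, $u^*$ satisfies (2). This proves existence. By uniqueness, $u^*=u_P$ $P$-a.e.

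**Step 7: convergence and equivariance.** Fix a version $u$ of $u_P$. Let $\mathcal X$ be the set of continuity points of $u$ that are Lebesgue density points of $\{f>0\}$. Then $P(\mathcal X)=1$.

Arbitrarily near any $x\in\mathcal X$, there are points $x'<x<x''$ at which $u^*$ is continuous and equals $u$. By monotonicity, $u_n(x_n)\to u(x)$ along the subsequence whenever $x_n\to x$. The initial subsequence was arbitrary, so this holds along the whole sequence. Part 1 of Theorem 3.2 follows.

By (9), the average in part 2 is at most
$$\int\big(|u_n(x)-u(x)|+|u_n(x+n^{-1}\mathbf 1)-u(x)|\big)\,P_n(dx).$$
The integrand is bounded, and it tends to $0$ along every sequence $x_n\to x\in\mathcal X$. Since $P_n\to P$ weakly, Skorokhod's representation theorem shows that the integral tends to $0$.

Since $u(X)$ is uniform, the supremum in part 3 is at most $2\varepsilon+P(|u_n-u|>\varepsilon)$ for every $\varepsilon>0$. So it also tends to $0$.

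Finally, let $T$ be as in part 3 of Theorem 2.2. The points $T(X_i)$ almost surely have no ties, so they have the same order and the same optimal intervals as the $X_i$. Applying part 2 of Theorem 3.2 to both samples gives
$$\frac1n\sum_i|u_P(X_i)-u_{T\#P}(T(X_i))|\to0.$$
The law of large numbers yields $u_P=u_{T\#P}\circ T$ $P$-a.e. □

#### 6.3.2 Proof of Theorem 4.1

*An area bound.* Let $(u,v)$ be bimonotone, and differentiable with four nonzero partial derivatives at each point of a measurable set $A$. Take $x\in A$ and $y\ne x$.

If $y\ge x$ or $y\le x$, then $u$ is monotone on the segment $[x,y]$, with nonzero derivative at $x$. Hence $u(y)\ne u(x)$. Otherwise the same argument applies to $v$. So $(u,v)$ is injective on $A$, and the area formula gives
$$\int_A(\partial_1u\,\partial_2v-\partial_2u\,\partial_1v)\,d\lambda^2\le1. \tag{14}$$

*Existence.* Run the preceding proof for the sample and for its reflection, along a common subsequence. The limits give versions $u$ and $v$ of $u_P$ and $v_P$.

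The constant $c$ is the same in both cases, because $s_\eta(N)$ is deterministic. By Lemma 6.2(e), $e^{2c}\le2$. By part 3 of Proposition 3.1, the reflected sample has $t_i^{-1}$ in place of $t_i$, and hence $-h$ in place of $h$.

Put $a=\partial_1u\,\partial_2v$ and $b=-\partial_2u\,\partial_1v$. Multiplying the two inequalities (12) gives $\sqrt{ab}/f\ge e^{-2c}\ge1/2$. Thus
$$f\le2\sqrt{ab}\le a+b=\det DR$$
on a set $A\subset\{f>0\}$ of $P$-mass one. Since $\int_Af=1$, inequality (14) forces equality almost everywhere on $A$. Hence $a=b=f/2$, which gives (5) and (6).

The map $R$ is injective on $A$. For Borel sets $S\subset[0,1]^2$, the area formula gives
$$P(R^{-1}(S))=\lambda^2(S\cap R(A))\le\lambda^2(S).$$
Both sides are probability measures in $S$, so $R\#P$ is uniform.

*Uniqueness.* Let $R=(u,v)$ be any bimonotone map satisfying (5), with $R\#P$ uniform. By the area formula, the set where $R$ is differentiable with $\det DR=0$ has a null image. It is therefore $P$-null.

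By (5), the two products in (6) both equal $\frac12\det DR>0$ on a set $A$ of $P$-mass one. So $R$ is injective on $A$. For measurable $D\subset A$, we get $P(D)=\lambda^2(R(D))=\int_D\det DR$. This proves (6) for $R$.

Let $w\in\mathcal M$ and $\bar w=(u+w)/2$. Applying (14) to $(\bar w,v)$ and using (6), we obtain
$$\int\frac12\Big(\frac{\partial_1\bar w}{\partial_1u}+\frac{\partial_2\bar w}{\partial_2u}\Big)dP\le1.$$
This is equivalent to (2) for $w$. Hence $u=u_P$ $P$-a.e. Reflecting the first coordinate and exchanging $u$ and $v$ gives $v=v_P$ $P$-a.e. □

#### 6.3.3 Proof of Proposition 3.3

For a bounded function $g$ on $[0,1]$, let $H_n[g]$ be the $P$-integral in $x$ of the average of $g$ over $I_n(x)$. Exchangeability and part 2 of Proposition 3.1 give $\mathbb EH_n[g]=\int_0^1g$. This proves the first claim.

To bound the variance, we use two additional observations, as in [Rogers and Wagner, 1978]. Put $N=n+2$. Let $I_i$ be the optimal intervals of $X_1,\dots,X_N$, and let $I_{ij}$ be those of the sample without $X_j$. Let $y_i,y_{ij}$ be the increasing affine maps of $[0,1]$ onto these intervals.

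Fix $j$ and let $\phi(t)=3t^2-2t^3$. Apply (3), for both samples, to the family $\phi(\frac12(I_i+I_{ij}))$, $i\ne j$. As in Section 6.1.2, this gives
$$\sum_{i\ne j}\int_0^1\phi'\Big(\frac{y_i+y_{ij}}2\Big)\le N.$$
By part 2 of Proposition 3.1, $\sum_{i\ne j}\int\phi'(y_i)\ge N-3/2$ and $\sum_{i\ne j}\int\phi'(y_{ij})=N-1$. Hence (7) yields
$$\sum_{i\ne j}\int_0^1(y_i-y_{ij})^2\le\frac56. \tag{15}$$

Let $g$ be $1$-Lipschitz with integral $0$. Let $g_i$ and $g_{ij}$ be its averages over $I_i$ and $I_{ij}$, and put $D_{ij}=g_{ij}-g_i$. Then $\sum_ig_i=0$, and $\sum_{i:\,i\ne j}D_{ij}=g_j$ for each $j$. Also $\sum_ig_i^2\le N\int g^2\le N/12$. Summing over ordered pairs of distinct indices and using (15),
$$\sum_{i\ne j}g_{ij}g_{ji}=\sum_ig_i^2+\sum_{i\ne j}D_{ij}D_{ji}\le\frac N{12}+\frac{5N}6\le N.$$
By exchangeability, the left side has expectation $N(N-1)\,\mathbb E\big(H_n[g]^2\big)$. Hence $\operatorname{Var}H_n[g]\le1/(n+1)$ for every $1$-Lipschitz $g$.

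Finally, bound $\mathbb 1_{[0,\tau]}$ from above by a $1/\varepsilon$-Lipschitz function with integral at most $\tau+\varepsilon/2$. Then
$$\mathbb E|H_n(\tau)-\tau|=2\,\mathbb E(H_n(\tau)-\tau)_+\le\varepsilon+\frac1{\varepsilon\sqrt{n+1}}.$$
Taking $\varepsilon=(n+1)^{-1/4}$ completes the proof. □
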